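\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ress}{r_{ess}}
\newcommand{\sess}{\sigma_{ess}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{aex}{Example}[section]

\title{The exact essential spectral radius of Metropolis-Hastings kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be a Metropolis-Hastings operator with target density $\pi$ on $\R^d$. Herv\'e and Ledoux gave an upper bound for its essential spectral radius $\ress(P)$ on $L^2(\pi)$ when $d=1$, the densities are continuous and the proposal has finite range. We determine $\ress(P)$ exactly, in every dimension and for every target, under a domination condition which all random walk proposal densities satisfy. It is the infimum and the limit of an explicit sequence whose first term is already at most their bound. We also prove that $P$ has the same spectrum, essential spectrum and convergence rate on $L^2(\pi)$ as on the supremum space with weight $\pi^{-1/2}$. For random walk kernels with regular tails we find the whole essential spectrum. Finally we enclose the $L^2(\pi)$ convergence rate between two converging bounds computed from finite matrices.
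\end{abstract}

\begin{center}
AMS subject classification: 60J05, 47A10, 47B07

Keywords: Metropolis-Hastings algorithms, Essential spectrum, Spectral gap, Geometric ergodicity
\end{center}

\section{Introduction}

Fix a probability density $\pi$ on $\R^d$ and a proposal kernel $Q(x,dy)=q(x,y)\,dy$. For $x,y$ in $E:=\{\pi>0\}$ put
\[
t(x,y):=\min\Big(q(x,y),\frac{\pi(y)q(y,x)}{\pi(x)}\Big),\qquad r(x):=1-\int_E t(x,y)\,dy .
\]
The Metropolis-Hastings operator is $Pf:=rf+Tf$, where $Tf(x):=\int_E t(x,y)f(y)\,dy$. By detailed balance it is a self-adjoint contraction of $L^2(\pi)$. With $\Pi f:=\pi(f)1$, its rate of convergence on that space is $\varrho_2(P):=\|P-\Pi\|_2$, and one speaks of a spectral gap when $\varrho_2(P)<1$.

The essential spectrum $\sess$ of a bounded operator is its spectrum without the isolated points whose Riesz projection has finite rank. The largest modulus in $\sess(P)$ is the essential spectral radius $\ress(P)$. It also equals $\lim_n(\inf_C\|P^n-C\|)^{1/n}$, the infimum being over compact operators \cite{Nus70}. Unless another space is named, these notions refer to $L^2(\pi)$. Either $\varrho_2(P)=\ress(P)$, or $\varrho_2(P)$ is the modulus of an isolated eigenvalue. Thus $\ress(P)$ is the first quantity needed in a spectral study of the algorithm.

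Herv\'e and Ledoux \cite[Th.~1]{HL16} consider $d=1$, a positive continuous $\pi$, and a bounded continuous $q$ which vanishes for $|x-y|>s$. Writing
\[
k(x,y):=\sqrt{t(x,y)\,t(y,x)},
\]
they prove that, for every $a>0$,
\begin{equation}\label{HL}
\ress(P)\le\alpha_a:=\max\Big(\sup_{|x|\le a}r(x),\ \sup_{|x|>a}r(x)+\int_{-s}^s\sup_{|x|>a}k(x,x+u)\,du\Big).
\end{equation}
They give no lower bound. They also leave two problems open: to estimate accurately the essential spectral radius on the supremum space with weight $V:=\pi^{-1/2}$, and to compute $\varrho_2(P)$.

We replace (\ref{HL}) by an equality. The dimension and the target are arbitrary, and the only assumption is that there is an even integrable function $\Delta\ge0$ such that
\begin{equation}\label{D}
\forall x,y\in E,\qquad k(x,y)\le\Delta(x-y). \tag{D}
\end{equation}
Let $\bar r:=\esssup r$, and define
\begin{equation}\label{defrho}
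b_n(a):=\esssup_{x\in E,\ |x|>a}\frac{(P^nV)(x)}{V(x)},\qquad b_n:=\lim_{a\to\infty}b_n(a),\qquad \rho_n:=\max\big(\bar r,\,b_n^{1/n}\big),
\end{equation}
with $b_n(a)=0$ if the set is null. Theorem~\ref{th1} states that
\[
\ress(P)=\inf_{n\ge1}\rho_n=\lim_{n\to\infty}\rho_n .
\]
In the setting of \cite{HL16} one has $\rho_1\le\alpha_a$ for all $a$, and the error $\rho_n-\ress(P)$ is $O(\log n/n)$ uniformly in $\pi$. Theorem~\ref{th1} also settles the first open problem: the spectral data on the weighted space and on $L^2(\pi)$ are identical. Theorem~\ref{th2} gives the whole essential spectrum of random walk kernels with regular tails, and Theorem~\ref{th3} answers the second problem. The gain over (\ref{HL}) is substantial. For instance, with a Gumbel target and a triangular proposal, every $\alpha_a$ exceeds $1.35$, whereas we obtain $\ress(P)=8e^{-1/2}-e^{-1}-7/2<1$.

The closest earlier result is (\ref{HL}), and we know of no later sharpening of it. Atchad\'e and Perron \cite{AP07} treat the case of a compact $T$. The role of the range of $r$ in the spectrum appears in \cite{DLM11} for bounded domains, and in the partly numerical study \cite{CMST22}. On weighted supremum spaces, formulas for $\ress$ in terms of iterated drift conditions are known \cite{Wu04,HL14}, but under compactness assumptions which the rejection term destroys. Drift and minorization conditions give upper bounds \cite{HL24}. The function $V=\pi^{-1/2}$ is the classical Lyapunov function of \cite{RT96,JH00}, where its efficiency is proved under assumptions on the tails of $\pi$. For reversible chains, the $L^2$ rate is at most the rate in a weighted supremum norm \cite[Th.~6.1]{Bax05}, and a spectral gap implies geometric ergodicity for some weight \cite{KM12}. Here the weight is explicit and the two rates are equal.

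Our tools come from operator theory. Proposition~\ref{persson} is a formula of Persson's type \cite{Per60}; see \cite{Wu04,GW06} for Markov and positive operators. The fact that operators dominated by a convolution have the same spectrum on all $L^p$ spaces goes back to Kurbatov \cite{Kur01} (see also \cite{KK15}). We prove the version that we need by a commutator argument in the spirit of Sj\"ostrand \cite{Sjo95}. Theorem~\ref{th2} adapts the method of limit operators \cite{RRS04,LS06}, and Theorem~\ref{th3} uses the IMS localization formula \cite{CFKS87}.

\section{The value of the essential spectral radius of $P$}

Write $L^p:=L^p(E,dx)$, functions being extended by zero outside $E$. The symbol $\|\cdot\|_p$ also denotes the operator norm, $B_a$ is the closed ball with centre $0$ and radius $a$, and $\cR$ is the essential range of $r$. Let $L^\infty_V$ be the space with norm $\|f\|_V:=\|f/V\|_\infty$. We call $P$ \emph{$V$-geometrically ergodic} if $\pi$ is essentially bounded, $\pi(V)<\infty$, and the spectral radius $\varrho_V(P)$ of $P-\Pi$ on $L^\infty_V$ is less than one.

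\begin{theo}\label{th1}
Assume (\ref{D}), and define $\rho_n$ by (\ref{defrho}).
\begin{enumerate}
\item[(a)] We have $\ress(P)=\inf_{n\ge1}\rho_n=\lim_{n}\rho_n$.
\item[(b)] Suppose that $q\le M$ and that $q(x,y)=0$ for $|x-y|>s$. Put $c_n:=1+n(M|B_{ns}|)^{1/2}$. Then, for $n\ge2$,
\[
\rho_n^{\,n}\le c_n\,\ress(P)^{n-1},\qquad 0\le\rho_n-\ress(P)\le c_n^{1/n}\Big(1+\frac1n\Big)-1 .
\]
\item[(c)] The operator $P$ is bounded on $L^\infty_V$, and it has the same spectrum and the same essential spectrum there as on $L^2(\pi)$. Moreover $\varrho_2(P)<1$ if and only if $P$ is $V$-geometrically ergodic, and in that case $\varrho_V(P)=\varrho_2(P)$.
\end{enumerate}
\end{theo}

The proof is in Section~\ref{sec3}. It relies on the following change of variable, which we also use in the examples. The map $f\mapsto f\sqrt\pi$ is an isometry from $L^2(\pi)$ onto $L^2$ and from $L^\infty_V$ onto $L^\infty$. Since $k(x,y)=t(x,y)\sqrt{\pi(x)/\pi(y)}$, it carries $P$ to
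\begin{equation}\label{K}
K=R+N,\qquad Rf:=rf,\qquad Nf(x):=\int_E k(x,y)f(y)\,dy ,
\end{equation}
and $P^nV/V=K^n1$. Under (\ref{D}), $K$ is bounded on every $L^p$. We often use the Schur test $\|H\|_2^2\le\|H\|_1\|H\|_\infty$. For an operator $H$ of the form (\ref{K}) with a symmetric kernel it gives $\|H\|_2\le\|H\|_\infty$, and $\|H\|_\infty=\|H1\|_\infty$ if the coefficients are nonnegative.

Let $s_2(H)$ be the distance in norm from a Hilbert space operator $H$ to the operators of rank at most one. Then
\begin{equation}\label{s2}
\ress(P)\le\varrho_2(P)=s_2(K).
\end{equation}
Indeed $\Pi$ has rank one, so $\ress(P)$ and $s_2(K)$ are at most $\varrho_2(P)$. Conversely, let $g\perp\sqrt\pi$ be a unit vector. Then $\|Kf\|_2\ge\|Kg\|_2\|f\|_2$ on the plane spanned by $g$ and $\sqrt\pi$, and every operator of rank one vanishes on a line of this plane.

\begin{rem}[Comparison with (\ref{HL})]
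Under the assumptions of \cite{HL16}, Condition (\ref{D}) holds with $\Delta=(\sup q)1_{[-s,s]}$. Since $K1(x)=r(x)+\int k(x,x+u)\,du$, we have $\rho_1\le\alpha_a$ for every $a>0$.
\end{rem}

\begin{rem}[Scope of (\ref{D})]
We always have $k(x,y)\le\sqrt{q(x,y)q(y,x)}$. Hence (\ref{D}) holds for every random walk proposal $q(x,y)=g(y-x)$, with $\Delta(u)=\sqrt{g(u)g(-u)}$. It also holds for Langevin-type proposals $\cN(x+b(x),\sigma^2I)$ when $b$ has a Lipschitz constant $\ell<2$, because
\[
|y-x-b(x)|^2+|x-y-b(y)|^2\ge\tfrac12(2-\ell)^2|x-y|^2 .
\]
The condition cannot simply be deleted: if $q(x,y)=\pi(y)$ and $\int\sqrt\pi=\infty$, then $P=\Pi$ but $P^nV=\infty$. Proposition~\ref{persson} below gives a less explicit exact formula which is valid without any assumption.
\end{rem}

\begin{rem}[True supremum norm]
The paper \cite{HL16} uses the space $\cB_V$ of everywhere defined Borel functions with norm $\sup|f|/V$. If $\pi$ is positive and if $\pi$ and $r$ are continuous, as they are there, then (c) holds on $\cB_V$ too. To see this, let $\cN$ be the closed invariant subspace of functions vanishing almost everywhere. The quotient is $L^\infty_V$. On $\cN$, $P$ is the multiplication by $r$, with spectrum $\cR$, and $\cR\subset\sess(P)$ by Proposition~\ref{persson}. So outside the spectrum on $L^\infty_V$, which is real, $z-P$ is invertible on $\cN$ and on the quotient, hence on $\cB_V$. Its inverse induces the resolvent on the quotient, so it blows up near each point of that spectrum. The Riesz projection at an isolated point outside $\cR$ vanishes on $\cN$, so it has the same rank as on the quotient; at a point of $\cR$ both ranks are infinite. Finally, when there is a spectral gap, $\Pi$ is bounded on $\cB_V$ and vanishes on $\cN$. The spectral radius of $P-\Pi$ on $\cB_V$ is then $\max(\bar r,\varrho_2(P))=\varrho_2(P)$.
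\end{rem}

We now turn to random walk kernels. Let $\pi=e^{-U}$ be positive on $\R^d$, and let $q(x,y)=\Delta(x-y)$ with $\Delta$ an even probability density. For any Borel function $W:\R^d\to\R$, define a bounded self-adjoint operator on $L^2$ by
\[
K_Wf(x):=f(x)+\int\Delta(u)\Big[e^{-|W(x+u)-W(x)|/2}f(x+u)-e^{-(W(x+u)-W(x))_+}f(x)\Big]du .
\]
Then $K=K_U$. We make the following assumption on the tails.

\medskip\noindent
{\bf (T)} Every sequence tending to infinity has a subsequence $(x_j)$ for which the functions $U_j:=U(x_j+\cdot)-U(x_j)$ satisfy one of two conditions:
\begin{enumerate}
\item[(T1)] $U_j$ converges locally uniformly to a continuous function $W$, called a \emph{limit potential};
\item[(T2)] $|U_j|\to\infty$ locally in measure.
\end{enumerate}
By Ascoli's theorem, (T) holds for every uniformly continuous $U$. For $v,\xi\in\R^d$ put
\begin{align*}
\phi_v(\xi)&:=\int\Delta(u)\Big[\frac{1-e^{-|v\cdot u|}}2+e^{-|v\cdot u|/2}\cos(\xi\cdot u)\Big]du,\\
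\gamma(v)&:=\phi_v(0)=1-\frac12\int\Delta(u)\big(1-e^{-|v\cdot u|/2}\big)^2du .
\end{align*}

\begin{theo}\label{th2}
For a random walk kernel satisfying (T),
\begin{equation}\label{hvz}
\sess(P)=\cR\cup\overline{\textstyle\bigcup_W\sigma(K_W)},
\end{equation}
where $W$ ranges over the limit potentials. If these are the linear forms $u\mapsto v\cdot u$ with $v$ in a (possibly empty) set $\cV$, then
\begin{equation}\label{closed}
\sess(P)=\cR\cup\overline{\{\phi_v(\xi):v\in\cV,\ \xi\in\R^d\}},\qquad
\ress(P)=\rho_1=\max\Big(\bar r,\ \sup_{v\in\cV}\gamma(v)\Big).
\end{equation}
\end{theo}

\begin{cor}\label{cor1}
Formulas (\ref{closed}) hold in each of the following cases.
\begin{enumerate}
\item[(i)] $U$ is $C^2$ outside a ball and $\|\nabla^2U\|=o(1+|\nabla U|)$ at infinity. Here $\cV$ is the set of finite cluster points of $\nabla U$ at infinity.
\item[(ii)] $U$ is $C^1$ outside a ball and $x\cdot\nabla U(x)/|x|\to\infty$ (the super-exponential targets of \cite{JH00}). Here $\cV=\emptyset$, so that $\sess(P)=\cR$ and $\ress(P)=\bar r$.
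\item[(iii)] $d=1$, $\pi$ is even and continuous, and $\tau(u):=\lim_{x\to+\infty}\pi(x+u)/\pi(x)$ exists in $[0,1]$ for $u\in[0,s]$. If $\Delta$ is supported in $[-s,s]$, then
\[
\ress(P)=\max\Big(\sup r,\ 1-\int_0^s\Delta(u)\big(1-\sqrt{\tau(u)}\big)^2du\Big),
\]
that is, the upper bound of \cite[Cor.~1]{HL16} is an equality.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Gronwall's lemma gives $U(x+u)-U(x)=u\cdot\nabla U(x)+o(1+|\nabla U(x)|)$, locally uniformly in $u$. If $\nabla U(x_j)\to v$, we get (T1). If $|\nabla U(x_j)|\to\infty$ with a limiting direction, then $|U_j|\to\infty$ outside a hyperplane, which gives (T2).

(ii) Fix $A$ and $L$. As $|x|\to\infty$, the set $\{y:|y-x|\le L,\ |U(y)-U(x)|\le A\}$ meets each ray from the origin in a set of length $o(1)$, uniformly in the ray. In polar coordinates its volume is therefore $o(1)$. This is (T2).

(iii) The limit $\tau$ extends to $[0,\infty)$ as a multiplicative nonincreasing function. So either $\tau(u)=e^{-vu}$ for some $v\ge0$, or $\tau=0$ on $(0,\infty)$. In the first case the convergence is locally uniform by the uniform convergence theorem for regularly varying functions \cite[Th.~1.5.2]{BGT87}, and $\cV=\{v,-v\}$. In the second case (T2) holds and $r(x)\to1/2$, so that the second term of the maximum, which is $1/2$, is at most $\bar r$. Finally $\bar r=\sup r$ because $r$ is continuous.
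\end{proof}

In the first three examples $d=1$ and $\Delta(u)=(1-|u|)_+$, as in \cite{HL16}. We write
\[
\gamma:=\gamma(1)=8e^{-1/2}-e^{-1}-\tfrac72\approx0.98437 .
\]
We use the identity $K1(x)=1+\int\Delta(u)\,h(U(x+u)-U(x))\,du$, where $h(\delta):=e^{-|\delta|/2}-e^{-\delta_+}$. The function $h$ is $\frac12$-Lipschitz, and it is positive on $(0,\infty)$.

\begin{aex}[Laplace distribution]\label{exlap}
Let $\pi(x)=e^{-|x|}/2$. We show that
\[
\varrho_V(P)=\varrho_2(P)=\ress(P)=\gamma .
\]
Theorem~\ref{th2} gives $\ress(P)\ge\gamma$. By (\ref{s2}) and Theorem~\ref{th1}(c), it suffices to prove $s_2(K)\le\gamma$. For $x\ge0$ we have $U(x+u)-U(x)=u+2(x+u)_-$, so
\[
K1(x)\le\gamma+\int\Delta(u)(x+u)_-\,du=\gamma+\tfrac16(1-x)_+^3 .
\]
The restrictions of $K$ to even and odd functions are equivalent to operators $K^\pm$ on $L^2(0,\infty)$ of the form (\ref{K}), with the nonnegative kernels
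\[
k^\pm(x,y)=\big(\Delta(x-y)\pm\Delta(x+y)\big)e^{-|x-y|/2}.
\]
Put $\psi(x):=(1-x)_+^2$. Then
\[
K^-1(x)=K1(x)-2\int_0^\infty\Delta(x+y)e^{-|x-y|/2}dy\le K1(x)-e^{-1/2}\psi(x)\le\gamma ,
\]
so $\|K^-\|_2\le\gamma$. For $x,y\in[0,1]$ we have $\psi(x)\psi(y)\le(1-|x-y|)^2\le k^+(x,y)$. Thus $K^+-\psi\otimes\psi$ has nonnegative coefficients, and $(K^+-\psi\otimes\psi)1=K1-\psi/3\le\gamma$. Its norm is therefore at most $\gamma$, and $s_2(K)\le\gamma$.
\end{aex}

\begin{aex}[Gauss distribution]
Let $\pi$ be the standard normal density. For $|x|\le1/2$ we have $1-r(x)\ge\int\Delta(u)e^{-|u|}du=2/e$. For $x\ge1/2$,
\[
r(x)=\frac12-\int_0^1(1-u)e^{-xu-u^2/2}du\in\Big[\frac12-\frac1x,\frac12\Big].
\]
Corollary~\ref{cor1} gives $\sess(P)=[\min r,1/2]$. It is left undecided in \cite{HL16} whether $P$ has eigenvalues in $(1/2,1)$. There are infinitely many. Indeed, let $f_j:=1_{[2j,2j+1]}$. For $y,z>0$ we have $k(y,z)=\Delta(y-z)e^{-|y-z|(y+z)/4}$, so that $\langle f_j,Nf_j\rangle=(4+o(1))/(2j)$. Also $\langle f_j,Rf_j\rangle\ge1/2-1/(2j)$, and $\langle f_i,Kf_j\rangle=0$ for $i\ne j$. Hence the quadratic form of $K-1/2$ is positive definite on a space of infinite dimension.
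\end{aex}

\begin{aex}[Targets for which (\ref{HL}) gives no information]
For the Gumbel density, $U(x)=x+e^{-x}$. Condition (T1) holds at $+\infty$ with $v=1$, and (T2) holds at $-\infty$, where $r\to1/2$. Consequently, for every $a$,
\[
\alpha_a\ge\tfrac12+\int\Delta(u)e^{-|u|/2}du=8e^{-1/2}-\tfrac72>1.35 .
\]
On the other hand $r\le1/2$ for $|x|\ge1$, because $U$ is monotone on each half-line. For $|x|\le1$, the bound $|U'|\le7$ on $[-2,2]$ gives $1-r\ge\int\Delta(u)e^{-7|u|}du\ge12/49$. So $\bar r<\gamma$, and $\ress(P)=\rho_1=\gamma$.

The terms $\rho_n$ with $n\ge2$ are needed in general. Let $U(x)=|x|+2|\sin x|$, up to a constant. At a positive zero $x$ of the sine, $U(x+u)-U(x)=u+2|\sin u|>0$ for $0<|u|\le1$, so $K1(x)>1$. As $K1$ is continuous and periodic on $[1,\infty)$, we get $\alpha_a\ge\rho_1>1$. Yet $\pi$ is within constant factors of the Laplace density, so the two variances are comparable, and so are the two Dirichlet forms $\frac12\iint\Delta(x-y)\min(\pi(x),\pi(y))|f(x)-f(y)|^2dx\,dy$. Example~\ref{exlap} then yields $P\le(1-c)I+c\Pi$ for some $c>0$. For a nonnegative operator such as $1_{B_a^c}P1_{B_a^c}$ the norm is the supremum of the quadratic form, so this norm is at most $1-c+c\,\pi(B_a^c)$. Since $U$ is Lipschitz, $\bar r<1$. By Proposition~\ref{persson} we get $\ress(P)<1$, and $\rho_n<1$ for large $n$.
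\end{aex}

\begin{aex}[Exponential tails in dimension $d$]
Let $\pi(x)\propto e^{-|x|}$ on $\R^d$, with proposal increment $\sigma Z$, where $Z$ is a standard normal vector. Here $\cV$ is the unit sphere, and $\bar r=r(0)$ by the triangle inequality. With $\Phi$ the normal distribution function, Corollary~\ref{cor1} gives
\[
\ress(P)=\max\Big(1-\mathbb E\,e^{-\sigma|Z|},\ \ \tfrac12+2e^{\sigma^2/8}\Phi(-\sigma/2)-e^{\sigma^2/2}\Phi(-\sigma)\Big).
\]
\end{aex}

We come back to a general kernel satisfying (\ref{D}), and to the computation of $\varrho_2(P)$. Fix $a,L>0$ and split $B:=E\cap B_{a+L}$ into cells $I_1,\dots,I_m$ of positive measure, $m\ge2$. Let $r_i$ be the average of $r$ over $I_i$ and $k_{ij}$ the average of $k$ over $I_i\times I_j$, and let $\tilde r,\tilde k$ be the corresponding step functions. Let $\mu$ be the second largest singular value of the symmetric matrix
\[
G:=\big(r_i\delta_{ij}+|I_i|^{1/2}|I_j|^{1/2}k_{ij}\big)_{1\le i,j\le m},
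\]
and set
\[
\omega:=\esssup_{x\in B}\Big(|r-\tilde r|(x)+\int_B|k-\tilde k|(x,y)\,dy\Big),\qquad
\eps_L:=\int\Delta(u)\min\Big(1,\frac{5|u|^2}{4L^2}\Big)du .
\]

\begin{theo}\label{th3}
Assume (\ref{D}). For every $n\ge1$,
\begin{equation}\label{encl}
\max(\mu,\bar r)\ \le\ \varrho_2(P)\ \le\ \max\big(\mu+\omega,\ \bar r+\omega,\ b_n(a)^{1/n}\big)+\eps_L .
\end{equation}
If $E=\R^d$ and if $r$ and $k$ are continuous, then $n$, $a$, $L$ and the cells can be chosen so that the two bounds are arbitrarily close.
\end{theo}

\section{Proof of Theorem~\ref{th1}}\label{sec3}

We first reduce $\ress(P)$ to the norm of $P$ near infinity. We then transfer this norm from $L^2$ to $L^\infty$, where it can be read from the action on the constant function. The first step does not require (\ref{D}).

\begin{pro}\label{persson}
For every Metropolis-Hastings kernel with a proposal density, there are increasing Borel sets $C_j\subset E$ such that $\pi(C_j)\to1$ and each $1_{C_j}T$ is compact on $L^2(\pi)$. Under (\ref{D}) one may take $C_j=E\cap B_j$. Moreover $\cR\subset\sess(P)$ and, for any such sequence,
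\[
\ress(P)=\max(\bar r,\theta),\qquad\text{where }\ \theta:=\lim_j\|1_{C_j^c}P1_{C_j^c}\|_2 .
\]
\end{pro}

\begin{proof}
Let $T_m$ be the operator with kernel $t(x,y)1_{\{t(x,y)>m\pi(y)\}}$, and let $g_m:=T_m1$. Then $g_m\downarrow0$ pointwise. Egorov's theorem provides increasing sets $C_j$, with $\pi(C_j)\to1$, on each of which the convergence is uniform. The operator $T-T_m$ has a bounded kernel with respect to $\pi$, so it is Hilbert-Schmidt. Since $|T_mf|^2\le g_m\,T|f|^2$, we have $\|1_{C_j}T_m\|_2^2\le\sup_{C_j}g_m\to0$. Hence $1_{C_j}T$ is compact.

Under (\ref{D}), restrict the kernel of $1_{B_j}N$ to the set where $|x-y|\le m$ and $\Delta(x-y)\le m$. This gives a Hilbert-Schmidt operator, and by Young's inequality the norm of the remainder tends to $0$ as $m\to\infty$. So $1_{B_j}N$ is compact.

Now let $(C_j)$ be any sequence as in the statement, and work with $K$. The operator $N1_{C_j}=(1_{C_j}N)^*$ is compact. Let $\lambda$ be in the essential range of $r$ on $C_j$. Choose sets $A_m\subset C_j$ with $0<|A_m|\to0$ on which $|r-\lambda|\le1/m$. The unit vectors $f_m:=|A_m|^{-1/2}1_{A_m}$ tend weakly to $0$, so $(K-\lambda)f_m\to0$ in norm, and $\lambda\in\sess(K)$ by Weyl's criterion. Such $\lambda$ are dense in $\cR$. Thus $\cR\subset\sess(K)$ and $\bar r\le\ress(K)$.

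As $K$ is self-adjoint, $\ress(K)$ is its distance to the compact operators. Any sequence of unit vectors $f_j$ supported in $C_j^c$ tends weakly to $0$, so $\limsup_j\|Kf_j\|_2\le\ress(K)$. This gives $\theta\le\ress(K)$. Conversely,
\[
K=\big(1_{C_j}R+1_{C_j^c}K1_{C_j^c}\big)+\big(1_{C_j}N+1_{C_j^c}N1_{C_j}\big).
\]
The second bracket is compact. The first is an orthogonal direct sum, of norm at most $\max(\bar r,\|1_{C_j^c}K1_{C_j^c}\|_2)$. Let $j\to\infty$.
\end{proof}

From now on (\ref{D}) is assumed, and $\sigma_p$ denotes the spectrum of $K$ on $L^p$.

\begin{lem}\label{apriori}
If $z\notin\sigma_2$, there is a constant $C$ such that $\|f\|_\infty\le C\|(z-K)f\|_\infty$ for all $f\in L^\infty$.
\end{lem}

\begin{proof}
Put $A:=z-K$ and $c:=\dist(z,\sigma_2)$. Then $\|Ag\|_2\ge c\|g\|_2$ on $L^2$. Also $|z-r|\ge c$ almost everywhere, since $\cR\subset\sigma_2$. For $L>0$ and $x\in\R^d$ let $w_x(y):=e^{-|y-x|/L}$, and define
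\[
\|f\|_*:=\sup_x\|w_xf\|_2\le\|w_0\|_2\,\|f\|_\infty .
\]
Let $f\in L^\infty$. We have $A(w_xf)=w_xAf+w_xNf-N(w_xf)$. By (\ref{D}) and Minkowski's inequality,
\[
\|w_xNf-N(w_xf)\|_2\le\int\Delta(u)\,\|(w_{x-u}-w_x)f\|_2\,du\le\delta_L\|f\|_*,
\]
where $\delta_L:=\int\Delta(u)\min(2,e^{|u|/L}-1)\,du$. Here we used both the triangle inequality and the bound $|w_{x-u}-w_x|\le(e^{|u|/L}-1)w_x$. By dominated convergence we may fix $L$ so that $\delta_L\le c/2$. Then $c\|f\|_*\le\|Af\|_*+\frac c2\|f\|_*$, whence
\begin{equation}\label{uloc}
\|f\|_*\le\frac2c\,\|w_0\|_2\,\|Af\|_\infty .
\end{equation}
Write $\Delta=\Delta'+\Delta''$ with nonnegative terms, $\Delta'$ being bounded with compact support and $\|\Delta''\|_1\le c/2$. We have $\Delta'\le C'w_0^2$ for some $C'$, so $\Delta'*|f|\le C'\|w_0\|_2\|f\|_*$ by the Cauchy-Schwarz inequality. From $(z-r)f=Af+Nf$ we obtain
\[
c\|f\|_\infty\le\|Af\|_\infty+C'\|w_0\|_2\|f\|_*+\frac c2\|f\|_\infty .
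\]
Together with (\ref{uloc}), this proves the lemma.
\end{proof}

\begin{pro}\label{pindep}
We have $\sigma_\infty=\sigma_2$. At an isolated point of this set, the Riesz projections on $L^2$ and on $L^\infty$ agree on $L^2\cap L^\infty$ and have the same rank, and the one on $L^\infty$ is weak-$*$ continuous.
\end{pro}

\begin{proof}
The set $\Omega:=\C\setminus\sigma_2$ is connected, because $\sigma_2$ is a compact subset of $\R$. A boundary point of $\sigma_\infty$ is an approximate eigenvalue, so by Lemma~\ref{apriori} it does not lie in $\Omega$. Since $\Omega$ contains points outside $\sigma_\infty$, it is disjoint from $\sigma_\infty$.

As $k$ is symmetric, $K$ on $L^\infty$ is the Banach adjoint of $K$ on $L^1$. Hence $\sigma_1=\sigma_\infty$, and the two resolvents are adjoint and have the same norm. For large $|z|$ the resolvents on $L^1$, $L^2$ and $L^\infty$ are given by the same Neumann series, so they agree on the pairwise intersections of these spaces. Pairing with bounded functions of bounded support and using analytic continuation, we see that they agree for every $z\in\Omega$. The Riesz-Thorin theorem then gives
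\[
\dist(z,\sigma_2)^{-1}=\|(z-K)^{-1}\|_2\le\|(z-K)^{-1}\|_\infty\qquad(z\in\Omega).
\]
Letting $z$ tend to a point of $\sigma_2$ shows that this point belongs to $\sigma_\infty$.

Riesz projections are contour integrals of the resolvent. They therefore agree on $L^2\cap L^\infty$, and the one on $L^\infty$ is the adjoint of the one on $L^1$. The space $L^2\cap L^\infty$ is dense in $L^2$ and weak-$*$ dense in $L^\infty$, and finite-dimensional subspaces are closed in both topologies. So each rank equals the dimension of the common image of $L^2\cap L^\infty$.
\end{proof}

Put $K_a:=1_{B_a^c}K1_{B_a^c}$. By Proposition~\ref{persson}, $\|K_a\|_2$ decreases to $\theta$ as $a\to\infty$. The proofs of the inclusion $\cR\subset\sigma_2$, of Lemma~\ref{apriori} and of Proposition~\ref{pindep} used only that $r$ is real and bounded and that $k$ is symmetric with $0\le k(x,y)\le\Delta(x-y)$. They apply to $K_a$ as well, and give
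\begin{equation}\label{radKa}
\lim_n\|K_a^n\|_\infty^{1/n}=\|K_a\|_2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th1}]
(a) By the Schur test and the positivity of $K$,
\begin{equation}\label{schur}
\|K_a\|_2^n=\|K_a^n\|_2\le\|K_a^n1\|_\infty\le b_n(a).
\end{equation}
Thus $\theta\le b_n^{1/n}$ for every $n$. For the converse, fix $a$ and write
\[
K^n1-K_a^n1=\sum_{j=0}^{n-1}K^j(K-K_a)K_a^{n-1-j}1 .
\]
For bounded $f$ we have $|(K-K_a)f|\le\|f\|_\infty\big(\|K\|_\infty1_{B_a}+\Delta*1_{B_a}\big)$, which tends to $0$ at infinity. By (\ref{D}) and dominated convergence, $K$ preserves the class of bounded functions tending to $0$ at infinity. So $K^n1-K_a^n1$ is in this class, and $b_n\le\|K_a^n\|_\infty$. By (\ref{radKa}), $\limsup_nb_n^{1/n}\le\|K_a\|_2$. Letting $a\to\infty$, we obtain $\theta=\inf_nb_n^{1/n}=\lim_nb_n^{1/n}$. Proposition~\ref{persson} now gives (a).

(b) We have $\int k(x,y)^2dy\le M\int t(x,y)\,dy\le M$, and
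\[
K^n=R^n+\sum_{j=0}^{n-1}R^jNK^{n-1-j}.
\]
Let $|x|>a+ns$. A path of at most $n$ steps from $x$ stays in $x+B_{ns}$, which is disjoint from $B_a$. Hence, by the Cauchy-Schwarz inequality,
\[
NK^{n-1-j}1(x)=\int k(x,y)\big(K_a^{n-1-j}1_{x+B_{ns}}\big)(y)\,dy\le(M|B_{ns}|)^{1/2}\,\|K_a\|_2^{n-1-j}.
\]
Put $\rho:=\ress(P)=\max(\bar r,\theta)\le1$. Letting $a\to\infty$ gives $b_n\le\rho^n+(c_n-1)\rho^{n-1}\le c_n\rho^{n-1}$. As $\bar r\le\rho$, the first inequality of (b) follows. The second one follows from it and from $\rho^{1-1/n}\le\rho+1/n$.

(c) The statement on spectra and essential spectra is Proposition~\ref{pindep}. Suppose that $\varrho_2(P)<1$. Then $1$ is isolated in $\sigma_2$, and its Riesz projection on $L^2$ is $f\mapsto\sqrt\pi\int\sqrt\pi f$. Let $\Pi_\infty$ be the Riesz projection on $L^\infty$. Applying it to $1_{E\cap B_j}$ gives $\|\sqrt\pi\|_\infty\int_{B_j}\sqrt\pi\le\|\Pi_\infty\|_\infty$ for every $j$. So $\pi$ is essentially bounded and $\pi(V)=\int\sqrt\pi<\infty$. By weak-$*$ continuity, $\Pi_\infty f=\sqrt\pi\int\sqrt\pi f$ on the whole of $L^\infty$; in other words $\Pi_\infty$ is the image of $\Pi$ under our isometry. The operator $K-\Pi_\infty=K(I-\Pi_\infty)$ has spectrum $(\sigma_2\setminus\{1\})\cup\{0\}$, and therefore $\varrho_V(P)=\varrho_2(P)$.

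Conversely, suppose that $P$ is $V$-geometrically ergodic. The Schur test, applied to the powers of $K-\sqrt\pi\otimes\sqrt\pi$, gives $\varrho_2(P)\le\varrho_V(P)<1$.
\end{proof}

\section{Proofs of Theorems~\ref{th2} and~\ref{th3}}

In the setting of Theorem~\ref{th2}, let $(x_j)$ be a sequence satisfying (T1) or (T2). Write $K_{U_j}=R_j+N_j$ as in (\ref{K}). This operator is the conjugate of $K$ by the translation by $x_j$.

\begin{lem}\label{limit}
Let $B$ be a ball. In case (T1), $\|(K_{U_j}-K_W)1_B\|_2\to0$. In case (T2), $\|N_j1_B\|_2\to0$.
\end{lem}

\begin{proof}
In case (T1), let $k_j$ and $k_W$ be the kernels of the two integral parts. By dominated convergence, the multiplication parts converge uniformly on $B$, and $\sup_{y\in B}\int|k_j-k_W|(x,y)\,dx\to0$. As $|k_j-k_W|(x,y)\le\Delta(x-y)$, the Schur test concludes.

In case (T2), the Schur test reduces the claim to $\sup_{y\in B}N1(x_j+y)\to0$. Suppose that $N1(x_j+y_j)\ge\eps>0$ along a subsequence, with $y_j\in B$. Apply (T) to $(x_j+y_j)$, and let $U'_j$ be the associated functions. We have $U_j(u)=U_j'(u-y_j)-U_j'(-y_j)$. If (T1) held for $U_j'$, the $U_j$ would be locally bounded along a subsequence, which is false. So (T2) holds for $U'_j$ along a subsequence. Then $N1(x_j+y_j)=\int\Delta\,e^{-|U'_j|/2}\to0$, a contradiction.
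\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
We know that $\cR\subset\sess(K)$. Let $W$ be a limit potential along $(x_j)$, let $\lambda\in\sigma(K_W)$ and $\eps>0$. There is a unit vector $g$ with compact support such that $\|(K_W-\lambda)g\|_2<\eps$. The translates $g_j:=g(\cdot-x_j)$ tend weakly to $0$, and $\|(K-\lambda)g_j\|_2<\eps$ for large $j$ by Lemma~\ref{limit}. Hence $\dist(\lambda,\sess(K))\le\eps$. Since $\sess(K)$ is closed, it contains the right side of (\ref{hvz}).

Conversely, let $\lambda\in\sess(K)\setminus\cR$, put $c:=\dist(\lambda,\cR)$, and fix $\eps\in(0,c/2)$. Take unit vectors $f_m$ tending weakly to $0$ with $\|(K-\lambda)f_m\|_2\to0$. For every $a$, the compactness of $1_{B_a}N$ gives
\[
(\lambda-r)1_{B_a}f_m=1_{B_a}(\lambda-K)f_m+1_{B_a}Nf_m\to0 ,
\]
so $1_{B_a}f_m\to0$. Thus, for every $a$, there is a unit vector $f$ vanishing on $B_a$ with $\|(K-\lambda)f\|_2\le\eps$.

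We localize this vector. Let $w:=|B_L|^{-1/2}1_{B_L}$, where $L$ is so large that $\int\Delta(u)\|w(\cdot+u)-w\|_2\,du\le\eps$, and put $w_x:=w(\cdot-x)$. We have $\int\|w_xg\|_2^2\,dx=\|g\|_2^2$ for every $g\in L^2$. Moreover
\[
|N(w_xf)-w_xNf|(y)\le\int\Delta(u)\,|w(y+u-x)-w(y-x)|\,|f(y+u)|\,du ,
\]
and by Minkowski's inequality the right side has norm at most $\eps$ in $L^2(dx\,dy)$. It follows that
\[
\int\|(K-\lambda)(w_xf)\|_2^2\,dx\le4\eps^2=4\eps^2\int\|w_xf\|_2^2\,dx .
\]
So there is an $x$ such that $w_xf\ne0$ and $\|(K-\lambda)(w_xf)\|_2\le2\eps\|w_xf\|_2$. Necessarily $|x|\ge a-L$.

Let $a\to\infty$, translate, and use (T). We get a sequence $(x_j)$ satisfying (T1) or (T2), and unit vectors $g_j$ supported in $B_L$, such that $\|(K_{U_j}-\lambda)g_j\|_2\le2\eps$. In case (T2), Lemma~\ref{limit} would give $c\le\|(R_j-\lambda)g_j\|_2\le2\eps+o(1)$, which is false. So (T1) holds, and Lemma~\ref{limit} gives $\dist(\lambda,\sigma(K_W))\le2\eps$. As $\eps$ is arbitrarily small, (\ref{hvz}) is proved.

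If $W(u)=v\cdot u$, then $K_W$ is the Fourier multiplier with symbol $\phi_v$, because $\Delta$ is even. Its spectrum is the closure of the range of $\phi_v$, and $|\phi_v|\le\gamma(v)$. This gives the expressions for $\sess(P)$ and $\ress(P)$ in (\ref{closed}). Finally $K1(x_j)\to\gamma(v)$ in case (T1), and $K1(x_j)-r(x_j)\to0$ in case (T2). Taking the $x_j$ outside the null set $\{r>\bar r\}$, we obtain $b_1\le\max(\bar r,\sup_{\cV}\gamma)=\ress(P)$. By Theorem~\ref{th1}(a), $\rho_1=\ress(P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
The functional $s_2$ is $1$-Lipschitz for the operator norm. It does not increase when an operator is multiplied by contractions, and $s_2(H\oplus H')\le\max(s_2(H),\|H'\|)$. Let $S$ be the orthogonal projection of $L^2$ onto the span of the $1_{I_i}$. In the basis $|I_i|^{-1/2}1_{I_i}$, the matrix of $SKS$ is $G$. So $\mu=s_2(SKS)\le s_2(K)=\varrho_2(P)$. Since $\bar r\le\ress(P)$, the lower bound in (\ref{encl}) follows.

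Let $K^B:=1_BK1_B$, and let $\tilde K$ be the operator of the form (\ref{K}) on $L^2(B)$ with coefficients $\tilde r$ and $\tilde k$. The Schur test gives $\|K^B-\tilde K\|_2\le\omega$. The operator $\tilde K$ acts as $G$ on step functions, and as the multiplication by $\tilde r$ on their orthogonal complement. Therefore
\begin{equation}\label{inner}
s_2(K^B)\le\max(\mu,\bar r)+\omega .
\end{equation}
Let $\varphi(x)$ be $0$ for $|x|\le a$, a right angle for $|x|\ge a+L$, and affine in $|x|$ in between. Put $\chi:=\cos\varphi$ and $\eta:=\sin\varphi$. Then $K-\chi K\chi-\eta K\eta$ is the integral operator with kernel
\[
k(x,y)\big(1-\cos(\varphi(x)-\varphi(y))\big)\le\Delta(x-y)\min\Big(1,\frac{5|x-y|^2}{4L^2}\Big),
\]
so its norm is at most $\eps_L$. The map $Jf:=(\chi f,\eta f)$ is an isometry, and $\chi K\chi+\eta K\eta=J^*(K^B\oplus K_a)J$. Hence
\[
\varrho_2(P)=s_2(K)\le\max\big(s_2(K^B),\|K_a\|_2\big)+\eps_L .
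\]
The upper bound now follows from (\ref{inner}) and (\ref{schur}).

For the last assertion, fix $\eps>0$. By Theorem~\ref{th1}(a) we can choose $n$ and $a$ with $b_n(a)^{1/n}\le\varrho_2(P)+\eps$. By the proof of (\ref{s2}), there is a plane in $L^2$ on which $\|Kf\|_2\ge(\varrho_2(P)-\eps)\|f\|_2$. When $L\to\infty$ and the diameters of the cells tend to $0$, $SKS$ converges strongly to $K$, hence uniformly on the unit sphere of this plane. So for $L$ large and cells small enough we have $\mu\ge\varrho_2(P)-2\eps$ and $\eps_L\le\eps$. With $L$ fixed, uniform continuity gives $\omega\le\eps$ once the cells are small. Both sides of (\ref{encl}) are then within $2\eps$ of $\varrho_2(P)$.
\end{proof}

\section{Conclusion}

Under (\ref{D}), the comparison between the two usual function spaces for a Metropolis-Hastings kernel comes out as follows.
\begin{enumerate}
\item On $L^2(\pi)$, the essential spectral radius is determined by the largest rejection probability and by the growth of $P^nV/V$ at infinity, for the single function $V=\pi^{-1/2}$. For random walk kernels satisfying (T) with linear limit potentials one step is enough, and the value is explicit. The rate $\varrho_2(P)$ is enclosed by (\ref{encl}).
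\item On $L^\infty_V$, the spectrum, the essential spectrum and the rate are those of $L^2(\pi)$. Consequently every bound on $\varrho_2(P)$ which is less than one, such as those of \cite{ALPW24} for random walk kernels, is also a bound on $\varrho_V(P)$.
\end{enumerate}
We have not estimated the multiplicative constant in the $V$-geometric convergence, and proposals without a density, such as coordinatewise updates, are not covered.

\end{document}
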